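\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}
\newcommand{\Bs}{B_\star}
\newcommand{\Ts}{T_\star}
\newcommand{\Js}{J^{\pi^\star}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\hP}{\widehat P}
\newcommand{\tO}{\widetilde O}
\newcommand{\nrm}[1]{\lVert #1\rVert}

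\title{Minimax Regret for Stochastic Shortest Path without Burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regret minimization in the Stochastic Shortest Path (SSP) problem, where an agent with no knowledge of the costs or transitions must travel to a goal state $K$ times as cheaply as possible. The minimax regret is known when $K$ is large, but the best available bounds carry an additive term that is quadratic in the number of states. We prove a regret bound of $\tO(\sqrt{(\Bs^2+\Bs)|S||A|K}+(\Bs+1)|S||A|)$, where $S$ and $A$ are the state and action spaces and $\Bs$ bounds the optimal cost-to-go. Both terms are necessary. This determines the minimax regret for every $K\ge1$, up to logarithmic factors, and confirms a conjecture of \citet{tarbouriech2021}. The algorithm does not know $\Bs$, and a bound on the optimal policy's expected hitting time enters the regret only through logarithms. The main tool is a chaining argument for monotone sequences of value functions that are computed from the same samples on which they are evaluated.
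\end{abstract}

\section{Introduction}

In the stochastic shortest path (SSP) problem an agent moves through a Markov Decision Process (MDP) and pays a cost at every step until it arrives at a goal state. In the online version it does so for $K$ episodes without knowing the model, and is compared with the best policy that reaches the goal. Episodes have no fixed length, and good policies may take many cheap steps. The natural scale of the problem is therefore a bound $\Bs$ on the optimal policy's expected cost, which can be far smaller than a bound $\Ts$ on its expected time to the goal.

The first regret bounds for this problem are due to \citet{tarbouriech2020} and \citet{rosenberg2020}. \citet{cohen2021} found the optimal leading term. Given $\Bs$ and $\Ts$, their algorithm has regret
\[
\tO\Bigl(\sqrt{(\Bs^2+\Bs)|S||A|K}+\Ts^5\Bs^{-2}|S|^2|A|\Bigr).
\]
For $\Bs\ge1$, \citet{tarbouriech2021} reduced the additive term to $\Bs|S|^2|A|$ when $\Bs$ is known, and to $\Bs^3|S|^3|A|$ when it is not. \citet{chen2021} matched these bounds using one-step planning, and \citet{xu2026} recently matched the first of them using posterior sampling. To our knowledge they are the best known. They meet the lower bound only after a \emph{burn-in} of $|S|^3|A|$ episodes, or $\Bs^4|S|^5|A|$ episodes if $\Bs$ is unknown. \citet[Section 1]{tarbouriech2021} conjectured that the correct additive term is $\Bs|S||A|$.

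We prove this conjecture, with an algorithm that does not know $\Bs$. For every $\Bs>0$ its regret is
\[
\tO\Bigl(\sqrt{(\Bs^2+\Bs)|S||A|K}+(\Bs+1)|S||A|\Bigr),
\]
and a simple construction shows that the second term must be paid already in the first episode.

The extra factor $|S|$ in earlier work comes from the error $(\hP_{s,a}-P_{s,a})V$, in which the value function $V$ was itself computed from the empirical transitions $\hP$. The usual remedy \citep{azar2017} bounds this error for all $V$ simultaneously, so every state-action pair pays for the full dimension of $V$. We let all pairs pay together for the whole \emph{sequence} of value functions. If that sequence is nondecreasing, it can be described to accuracy $\epsilon\Bs$ with $\tO(|S|/\epsilon)$ bits. Plain rounding does not exploit this well, because the variance of the rounding error accumulates with the number of steps. We replace rounding by approximations that satisfy the Bellman inequalities of the \emph{true} model up to a controlled slack. The total variance of their error is proportional to $\epsilon$, which cancels the $1/\epsilon$ in the description length at every scale.

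The algorithm is assembled from known parts, and the contribution lies in the analysis. Our argument builds on an idea of \citet{zhang2024}, who removed the burn-in for time-inhomogeneous finite-horizon MDPs. They concentrate the errors of all pairs jointly and take a union bound over the possible evolutions of the doubled visit counts. Once that evolution is fixed, their value function at layer $h+1$ is independent of the samples of layer $h$. An SSP has no layers, and the chaining argument takes the place of this independence.

\subsection{Additional related work}

\textbf{Planning for stochastic shortest path.}
The basic theory is due to \citet{bertsekas1991}. Acting greedily and updating only the current state is the real-time dynamic programming scheme of \citet{barto1995}. It was used for regret minimization by \citet{efroni2019} and, in SSP, by \citet{chen2021}. The capped value function in our analysis is the finite-penalty criterion of \citet{kolobov2012}.

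\textbf{Burn-in in other models.}
Additive terms that are linear in $|S||A|$, at the price of extra powers of the horizon, are known for finite-horizon \citep{menard2021} and discounted MDPs \citep{ji2023}. With a generative model, the dependence between $\hP$ and $V$ can be handled by a leave-one-out argument \citep{agarwal2020}, which uses sample sizes that are fixed in advance. For average-reward MDPs, the additive term of \citet{zamir2026} is within a factor $|S|$ of their lower bound.

\textbf{Horizon-free regret.}
For time-homogeneous finite-horizon MDPs with total reward at most one, \citet{zhang2021} obtain regret $\tO(\sqrt{|S||A|K}+|S|^2|A|)$. \citet{zhou2026} remove the logarithm of the horizon with a larger additive term. In SSP with general costs, a learner without prior knowledge cannot be completely horizon-free \citep[Appendix G]{chen2023}.

\section{Preliminaries and main results}

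An SSP instance consists of finite sets of states $S$ and actions $A$, an initial state $\sinit\in S$ and a goal $g\notin S$. Let $\bar S=S\cup\{g\}$. Playing $a$ in $s$ produces, independently of the past, a random cost in $[0,1]$ with mean $c(s,a)$ and a next state in $\bar S$ with distribution $P(\cdot\mid s,a)$.

\textbf{Proper policies.}
A policy $\pi:S\to A$ is \emph{proper} if it reaches $g$ almost surely from every state, and we assume that one exists. We write $J^\pi(s)$ and $T^\pi(s)$ for its expected cost and expected number of steps from $s$ to $g$. Let $\pi^\star$ be an optimal proper policy, and let $\Bs>0$ and $\Ts\ge1$ be upper bounds on $\max_s\Js(s)$ and $\max_sT^{\pi^\star}(s)$.

\textbf{Learning formulation.}
The agent knows neither $c$ nor $P$. It plays $K$ episodes, each starting at $\sinit$ and ending at $g$. Its regret $R_K$ is the total cost it pays minus $K\Js(\sinit)$, and $R_K=\infty$ if some episode never ends.

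\textbf{Notation.}
It is convenient to join the episodes into one trajectory. We add a \emph{reset} pair $\circ$, which is played at $g$, costs nothing and leads to $\sinit$. The interaction ends with the $K$-th reset. Let
\[
\I=(S\times A)\cup\{\circ\},\qquad N=|\I|=|S||A|+1\ge|\bar S|.
\]
A pair $i\in\I$ has a state $s(i)$, a mean cost $c_i$ and a next-state distribution $P_i$. For $f:\bar S\to\mathbb R$, let $P_if$ and $\Var_i(f)$ be its mean and variance under $P_i$, and let $\nrm f$ be its supremum norm. The \emph{drift} of $f$ is
\[
\D f(i)=P_if-f(s(i)).
\]
Since $\D(f^2)(i)=2f(s(i))\D f(i)+P_i(f-f(s(i)))^2$, we have
\begin{equation}\label{eq:square}
\D(f^2)(i)\ge 2f(s(i))\,\D f(i)+\Var_i(f).
\end{equation}

At step $t$ the agent is in state $s_t$, plays a pair $i_t$ with $s(i_t)=s_t$, pays $C_t$ and moves to $s_{t+1}$. Let $\F_t$ be the history up to and including the choice of $i_t$. A sequence is \emph{predictable} if its $t$-th term is $\F_t$-measurable, and $\tau$ is a \emph{stopping time} if $\{t\le\tau\}\in\F_t$ for all $t$. Inequalities between functions are pointwise, and $[x]_+=\max\{x,0\}$. The notation $O(\cdot)$ denotes an upper bound up to a universal constant. Confidence parameters lie in $(0,1/3)$.

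\subsection{Summary of our results}

Section~\ref{sec:algorithm} describes the algorithm, Section~\ref{sec:analysis} analyzes its regret, and Section~\ref{sec:chaining} develops the chaining argument on which that analysis rests. When all mean costs are positive, the algorithm needs no information about the instance beyond $S$ and $A$.

\begin{theorem}\label{thm:positive}
Suppose that $\cmin=\min_{s,a}c(s,a)>0$, and let $L=\log\frac{K(\Bs+1)|S||A|}{\cmin\delta}$. The algorithm of Section~\ref{sec:unknown}, which is given none of $\Bs,\Ts,\cmin,K$, satisfies with probability at least $1-\delta$
\[
R_K=O\Bigl(\sqrt{(\Bs^2+\Bs)|S||A|K}\,L+(\Bs+1)|S||A|L^5\Bigr),
\]
and completes the $K$ episodes in $O\bigl((\Bs+1)(K+|S||A|L^5)/\cmin\bigr)$ steps.
\end{theorem}

As $\cmin$ affects the regret only through $L$, the standard cost perturbation \citep{tarbouriech2020,rosenberg2020} extends this to arbitrary costs. The result is our main theorem. It keeps the leading term of \citet[Theorem 2.2]{cohen2021}, including its logarithm.

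\begin{theorem}\label{thm:main}
For any SSP instance, run the algorithm of Section~\ref{sec:unknown} with every observed cost $C$ replaced by $\max\{C,\epsilon\}$, where $\epsilon=1/(K\Ts)$. With probability at least $1-\delta$,
\[
R_K=O\biggl(\sqrt{(\Bs^2+\Bs)|S||A|K}\,\log\frac{K\Ts|S||A|}{\delta}+(\Bs+1)|S||A|\log^5\frac{K\Ts|S||A|}{\delta}\biggr).
\]
\end{theorem}

\begin{remark}\label{rem:noT}
Overestimating $\Ts$ polynomially changes only the constants. If no bound on $\Ts$ is available, any $\epsilon\in(0,1]$ may be used, at an additional regret of $\tO(\epsilon\Ts(K+|S||A|))$ and with $1/\epsilon$ inside the logarithms (Appendix~\ref{app:extension}). This is the counterpart of the term $\Ts/\mathrm{poly}(K)$ of \citet{tarbouriech2021}.
\end{remark}

\begin{remark}
We have not optimized the fifth power of the logarithm. We also make no claim about the $|S|^2|A|$ term for time-homogeneous MDPs with a fixed horizon $H$, whose value functions have $|S|H$ coordinates.
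\end{remark}

In Appendix~\ref{app:lower} we use a standard combination-lock construction to show that the additive term cannot be reduced.

\begin{theorem}\label{thm:lower}
Let $|S|,|A|\ge2$, $\Bs>0$ and $K\ge1$. For every learner there is an instance with $\Js\le\Bs$ and $T^{\pi^\star}\le\Bs+|S|$ on which
\[
\E[R_K]\ge\tfrac18(\Bs+1)|S||A|.
\]
\end{theorem}

The same appendix combines this with the known lower bounds. The conclusion is that for $|S|\ge3$, $|A|\ge16$ and $\Ts\ge\Bs+|S|$, the minimax expected regret is
\[
\widetilde\Theta\Bigl(\sqrt{(\Bs^2+\Bs)|S||A|K}+(\Bs+1)|S||A|\Bigr)\qquad\text{for every }K\ge1.
\]

\section{A greedy algorithm with one-step planning}\label{sec:algorithm}

Algorithm~\ref{alg:main} takes a scale $B\ge1$, which may be smaller than $\Bs$. It keeps an optimistic table $Q$, acts greedily, and raises only the entry of the pair that it plays. It halts if a value exceeds $B$. It is a close relative of \texttt{SVI-SSP} \citep{chen2021}.

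Estimates are refreshed when a visit count doubles, as in \citet{jaksch2010}. Let $n_t(i)$ be the largest power of two that does not exceed the number of plays of $i$ before step $t$, or $0$ if there were none. Let $n_t^+(i)=\max\{n_t(i),1\}$. We denote by $\hat c_{t,i}$ and $\hP_{t,i}$ the empirical mean cost and next-state distribution of the \emph{first} $n_t(i)$ plays of $i$. If $n_t(i)=0$, then $\hat c_{t,i}=0$ and $\hP_{t,i}$ is the point mass on $\sinit$. In particular $\hP_{t,\circ}=P_\circ$ at all times. The variance and drift under $\hP_{t,i}$ are written $\hVar_{t,i}(f)$ and $\hD_tf(i)$, and they also satisfy \eqref{eq:square}.

With $\ell_t(i)=\log(32Nn_t^+(i)/\delta)$, the bonus is
\begin{equation}\label{eq:bonus}
b_t(i,V)=\min_{0<\lambda\le\frac1{2B}}\Bigl\{\lambda\bigl(\hat c_{t,i}+\hVar_{t,i}(V)\bigr)+\frac{4\ell_t(i)}{\lambda\,n_t^+(i)}\Bigr\}.
\end{equation}
This is a Bernstein bonus written so that the update is monotone in $V$. The use of monotonicity to prove optimism is due to \citet{zhang2021}.

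\begin{algorithm}[ht]
\caption{\sc Greedy one-step planning at scale $B$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} scale $B\ge1$, confidence parameter $\delta$, current state $s_1\in\bar S$.
\STATE \textbf{initialize} $Q_1\equiv0$ on $S\times A$. Throughout, $V_t(s)=\min_aQ_t(s,a)$ and $V_t(g)=0$.
\FOR{$t=1,2,\dots$}
  \STATE set $Q_{t+1}\gets Q_t$.
  \IF{$s_t=g$}
    \STATE set $i_t\gets\circ$.
  \ELSE
    \STATE set $i_t\gets(s_t,a_t)$, where $a_t\in\arg\min_aQ_t(s_t,a)$.
    \STATE set $Q_{t+1}(i_t)\gets\max\bigl\{Q_t(i_t),\ \hat c_{t,i_t}+\hP_{t,i_t}V_t-b_t(i_t,V_t)\bigr\}$.
  \ENDIF
  \STATE play $i_t$, and record the cost $C_t$ and the next state $s_{t+1}$.
  \STATE \textbf{if} $V_{t+1}(s_t)>B$ \textbf{then halt}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following guarantee holds whether or not $B\ge\Bs$.

\begin{theorem}\label{thm:run}
Suppose that $\cmin>0$. Let $\bar B=\min\{B,\Bs\}$ and $L=\log\frac{KBN}{\cmin\delta}$. Run Algorithm~\ref{alg:main} from any state until it halts or has played $K$ resets. With probability at least $1-\delta$:
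\begin{enumerate}[label=(\roman*),nosep]
\item the run lasts $\tau=O(B(K+NL^5)/\cmin)$ steps;
\item it halts only if $B<\Bs$;
\item if $k$ is the number of resets that it played, then
\[
\sum_{t\le\tau}C_t-k\Js(\sinit)=O\Bigl(\sqrt{(\bar B^2+\bar B)NK}\,L+BNL^5\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Computational complexity]
The minimum in \eqref{eq:bonus} has a closed form, so a step takes $O(|S|+|A|)$ time. The objects constructed in Section~\ref{sec:chaining} appear only in the analysis.
\end{remark}

\subsection{Unknown expected optimal cost \texorpdfstring{$\Bs$}{B*}}\label{sec:unknown}

The full algorithm runs Algorithm~\ref{alg:main} with $B=1,2,4,\dots$ and confidence parameter $\delta/(2B)$. When a run halts, the next one starts from the current state with all data discarded.

Doubling an estimate of $\Bs$ is also the approach of \citet{tarbouriech2021}, where it increases the additive term. Here it does not, because we compare a run at scale $B$ with a value function that is capped at $B$. A run with too small a scale therefore still has small regret, and the bounds of Theorem~\ref{thm:run} add up geometrically. Appendix~\ref{app:extension} derives Theorems~\ref{thm:positive} and~\ref{thm:main} in this way.

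\section{Regret analysis}\label{sec:analysis}

This section derives Theorem~\ref{thm:run} from four lemmas, which are proved in Appendix~\ref{app:analysis}. Fix an integer $T\ge2$, to be chosen at the end. Let $\tau$ be the minimum of $T$ and the length of the run, let $k\le K$ be the number of resets in the first $\tau$ steps, and let $\Lambda=\log(NT/\delta)$. For $t\le\tau$ the functions $V_t$ are nondecreasing in $t$ and take values in $[0,B]$.

We first define the comparator. Consider the functions $f:\bar S\to[0,B]$ with $f(g)=0$ and $f(s(i))\le c_i+P_if$ for all $i\ne\circ$. This family contains $0$ and is closed under pointwise suprema, so it has a largest element $J$. For $s\in S$,
\begin{equation}\label{eq:J}
J(s)=\min\Bigl\{B,\ \min_a\bigl(c_{(s,a)}+P_{(s,a)}J\bigr)\Bigr\}\qquad\text{and}\qquad J(s)\le\Js(s).
\end{equation}
The equality holds because otherwise $J(s)$ could be raised within the family. The inequality follows by iterating the defining inequalities along the proper policy $\pi^\star$. In particular $\nrm J\le\bar B$. For $i\ne\circ$, define the gap and the estimation error
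\[
\Delta_i=c_i+\D J(i)\ge0,\qquad \xi_t(i)=|\hat c_{t,i}-c_i|+|(\hP_{t,i}-P_i)J|,
\]
and set $\Delta_\circ=0$. Let $\sigma_i=c_i+\Var_i(J)$ for all $i\in\I$. Since $J$ is a fixed function, standard concentration applies to it.

\begin{lemma}\label{lem:optimism}
There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which, for all $t\le\tau$ and $i\ne\circ$,
\[
\xi_t(i)\le b_t(i,J),\qquad
\hat c_{t,i}+\hVar_{t,i}(J)\le2\sigma_i+\frac{2B^2\ell_t(i)}{n_t^+(i)},\qquad
V_t\le J.
\]
Moreover, on $\mathcal G$ the algorithm halts only if $B<\Bs$.
\end{lemma}

The central quantity is a \emph{slack} $u_t(i)\ge0$, which bounds how negative the empirical drift of $V_t-J$ can be at $i$. We set
\begin{equation}\label{eq:slack}
u_t(i)=\bigl[Q_t(i)-\hat c_{t,i}-\hP_{t,i}V_t\bigr]_++\Delta_i+\xi_t(i)\quad(i\ne\circ),
\qquad u_t(\circ)=[J(\sinit)-V_t(\sinit)]_+ .
\end{equation}
The first term accounts for entries of $Q$ that were computed from an earlier estimate. Denote the total slack and the total variance along the trajectory by
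\[
U=\sum_{t\le\tau}u_t(i_t),\qquad\Sigma=\sum_{t\le\tau}\sigma_{i_t}.
\]
As $U$ dominates the sum of the gaps, it controls the regret up to a martingale.

\begin{lemma}\label{lem:decomposition}
For any fixed $\theta\in(0,\frac1{2B}]$, with probability at least $1-\delta/8$,
\[
\sum_{t\le\tau}C_t-k\Js(\sinit)\le U+2\theta\Sigma+\frac{\log(8/\delta)}\theta+B.
\]
\end{lemma}

The next lemma is where the factor $|S|$ is saved.

\begin{lemma}\label{lem:slack}
On $\mathcal G$, except with probability $\delta/4$, we have $U=O\bigl(\Lambda\sqrt{N\Sigma}+BN\Lambda^5\bigr)$.
\end{lemma}

At the pair being played, the slack plus the empirical drift of $V_t-J$ is essentially a bonus. The \emph{true} drifts telescope along the trajectory, up to a martingale and the changes in $V_t$. Theorem~\ref{thm:chaining} below shows that the \emph{empirical} drifts nearly do so as well, with an error of $U/2+\tO(BN)$. Hence $U$ is of the order of the sum of the bonuses.

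It remains to bound the total variance and the total mean cost.

\begin{lemma}\label{lem:variance}
With probability at least $1-\delta/8$,
\[
\sum_{t\le\tau}c_{i_t}=O(\bar BK+U+B\Lambda)\qquad\text{and}\qquad\Sigma=O\bigl((\bar B^2+\bar B)K+BU+B^2\Lambda\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
Let $v=\bar B^2+\bar B$ and $\theta=\min\{\frac1{2B},\sqrt{\Lambda/(vK)}\}$. The four lemmas hold together with probability at least $1-\delta$. Lemmas~\ref{lem:slack} and~\ref{lem:variance} give $U=O(\Lambda\sqrt{vNK}+\Lambda\sqrt{BNU}+BN\Lambda^5)$, and therefore
\[
U=O\bigl(\Lambda\sqrt{vNK}+BN\Lambda^5\bigr).
\]
By Lemma~\ref{lem:variance} again, $\theta\Sigma+\Lambda/\theta=O(\sqrt{vK\Lambda}+U+B\Lambda)$. Lemma~\ref{lem:decomposition} now gives the bound in (iii) for the first $\tau$ steps, with $\Lambda$ in place of $L$.

Every step other than a reset has mean cost at least $\cmin$. Also $\Lambda\sqrt{vNK}\le B(K+N\Lambda^2)$. Thus, for a universal constant $\alpha$,
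\[
\tau\le K+\frac1{\cmin}\sum_{t\le\tau}c_{i_t}\le\frac{\alpha B(K+N\Lambda^5)}{\cmin}.
\]
Let $y=KBN/(\cmin\delta)$ and choose $T=\lceil\alpha'y^2\rceil$. The last bound is at most $2\alpha y\log^5(2\alpha'y^3)$, which is smaller than $T$ if $\alpha'$ is a large enough universal constant. So $\tau<T$, which means that $\tau$ is the length of the whole run. Since $\Lambda=O(L)$, we obtain (i) and (iii). Part (ii) is contained in Lemma~\ref{lem:optimism}.
\end{proof}

\section{Chaining for monotone value functions}\label{sec:chaining}

The result of this section involves no costs and holds for any rule of choosing the pairs $i_t$. We keep the estimates $\hP_{t,i}$ of Section~\ref{sec:algorithm}. Let $T\ge2$ be an integer, let $\tau\le T$ be any stopping time, and let $\Lambda=\log(NT/\delta)$.

\begin{definition}\label{def:sub}
Predictable sequences $f_t:\bar S\to[0,\rho]$ and $u_t:\I\to[0,\infty)$, defined for $t\le\tau$, form a \emph{monotone subsolution with range $\rho$} if almost surely:
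\begin{enumerate}[label=(\roman*),nosep]
\item $f_t\le f_{t+1}$ for all $t<\tau$;
\item $u_{t+1}(i)\le u_t(i)$ whenever $t<\tau$ and $n_{t+1}(i)=n_t(i)$;
\item $\hD_tf_t(i)\ge-u_t(i)$ for all $t\le\tau$ and all $i\in\I$.
\end{enumerate}
\end{definition}

Apart from these conditions, $f_t$ may depend on the past samples in any way.

\begin{theorem}\label{thm:chaining}
For a monotone subsolution with range $\rho$, with probability at least $1-\delta$,
\[
\Bigl|\sum_{t\le\tau}\hD_tf_t(i_t)\Bigr|\le\frac12\sum_{t\le\tau}u_t(i_t)+O(\rho N\Lambda^5).
\]
\end{theorem}

We use three lemmas, proved in Appendix~\ref{app:chaining}. The first is the analogous statement for the true drift.

\begin{lemma}\label{lem:drift}
Let $f_t:\bar S\to[0,\rho]$ be predictable, and suppose that $\D f_t(i_t)\ge-\gamma_t$ with $\gamma_t\ge0$ for all $t\le\tau$. With probability at least $1-\delta$,
\[
\Bigl|\sum_{t\le\tau}\D f_t(i_t)\Bigr|\le\frac1{16}\sum_{t\le\tau}\gamma_t+2\sum_{t<\tau}\nrm{f_{t+1}-f_t}+38\rho\log\frac2\delta .
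\]
\end{lemma}

To compare the two drifts we split $f_t$ into increments at dyadic scales, as in classical chaining \citep{dudley1967}. Let
\[
m=\lceil\log_2T\rceil,\qquad\eta=\frac1{96\cdot17\,m},\qquad\Z=\{2^{-m},\dots,\tfrac12,1\}.
\]
Write $[f]_j$ for $f$ rounded down to multiples of $2^{-j}$. The second lemma is deterministic and constructs the chain.

\begin{lemma}\label{lem:chain}
Fix $P$. To every $f\in[0,1]^{\bar S}$ and $z\in\Z^{\I}$ one can assign functions $w_j,\psi_j:\bar S\to\mathbb R$, for $j=1,\dots,m$, with the following properties. Set $w_0=0$ and
\[
d_j=w_j-w_{j-1},\qquad r(i)=\eta\sum_{j=1}^m2^j\,\Var_i(d_j),\qquad\Phi=\frac1m\sum_{j=1}^m\psi_j .
\]
\begin{enumerate}[label=(\alph*),nosep]
\item The functions $w_j$, $d_j$ and $\psi_j$ depend on $(f,z)$ only through $([f]_j,z)$.
\item $\nrm{w_j-f}\le8\cdot2^{-j}$, $\ \nrm{d_j}\le24\cdot2^{-j}$ and $\nrm{\psi_j-f}\le18\cdot2^{-j}$.
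\item If $\D f\ge-z-r$ on $\I$, then $16\,r\le z+\D\Phi$ on $\I$.
\end{enumerate}
\end{lemma}

The vector $r$ is the variance part of a Bernstein bound on $(\hP-P)f$ along the chain. Part (c) bounds it by the slack plus a drift, and drifts telescope. The hypothesis of (c) allows $r$ itself as additional slack. This is needed because $f_t$ satisfies inequalities under $\hP$, and passing from $\hP$ to $P$ costs the very error that we are trying to bound.

The third lemma controls the remaining part of the Bernstein bound. This part can be large at an individual pair, but it is small in total.

\begin{lemma}\label{lem:entropy}
Let $(f_t,u_t)$ be a monotone subsolution with range $1$. There are predictable $z_t\in\Z^{\I}$ and $e_t\in[0,\infty)^{\I}$ such that the following hold, where $r_t$ and $\Phi_t$ are assigned to $(f_t,z_t)$ by Lemma~\ref{lem:chain}.
\begin{enumerate}[label=(\alph*),nosep]
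\item For all $t\le\tau$, $\ |\hD_tf_t-\D f_t|\le r_t+e_t$ and $\min\{1,u_t+e_t\}\le z_t\le2(u_t+e_t)+1/T$.
\item $\sum_{t<\tau}\nrm{\Phi_{t+1}-\Phi_t}=O(N\Lambda)$.
\item With probability at least $1-\delta/3$, $\ \sum_{t\le\tau}e_t(i_t)=O(N\Lambda^5)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chaining}]
By scaling, assume that $\rho=1$. Let $Z$, $R$ and $E$ be the sums over $t\le\tau$ of $z_t(i_t)$, $r_t(i_t)$ and $e_t(i_t)$, respectively.

By Definition~\ref{def:sub}(iii) and Lemma~\ref{lem:entropy}(a), $\D f_t\ge-u_t-e_t-r_t$. Also $\D f_t\ge-1$. Together these give $\D f_t\ge-z_t-r_t$, so Lemma~\ref{lem:chain}(c) yields
\begin{equation}\label{eq:potential}
0\le16\,r_t\le z_t+\D\Phi_t .
\end{equation}
By Lemma~\ref{lem:chain}(b), $\Phi_t+10$ takes values in $[0,20]$. Apply Lemma~\ref{lem:drift} to it with $\gamma_t=z_t(i_t)$ and confidence $\delta/3$. Using \eqref{eq:potential} and Lemma~\ref{lem:entropy}(b), we get $16R\le\frac{17}{16}Z+O(N\Lambda)$, and so $R\le Z/8+O(N\Lambda)$.

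Next, apply Lemma~\ref{lem:drift} to $f_t$ with $\gamma_t=z_t(i_t)+r_t(i_t)$ and confidence $\delta/3$. Monotonicity gives $\sum_{t<\tau}\nrm{f_{t+1}-f_t}\le|\bar S|\le N$. Hence
\[
\Bigl|\sum_{t\le\tau}\hD_tf_t(i_t)\Bigr|\le\frac{Z+R}{16}+O(N\Lambda)+R+E\le\frac Z4+E+O(N\Lambda).
\]
Finally, $Z\le2\sum_{t\le\tau}u_t(i_t)+2E+1$ by Lemma~\ref{lem:entropy}(a), and $E=O(N\Lambda^5)$ by Lemma~\ref{lem:entropy}(c).
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:analysis}}\label{app:analysis}

Here and in Appendix~\ref{app:chaining} we realize the interaction as follows. Each pair $i$ has an infinite i.i.d.\ list of (cost, next state) samples, the lists of different pairs are independent, and the $n$-th play of $i$ reveals the $n$-th entry of its list. The history $\F_t$ contains only the revealed entries.

Since $n_t(i)<T\le2^m$ for $t\le\tau$, where $m=\lceil\log_2T\rceil$, we have $n_t(i)\in\{0,1,2,4,\dots,2^{m-1}\}$. The pair $i$ is played at most $\max\{n,1\}$ times while $n_t(i)=n$. Therefore
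\begin{equation}\label{eq:counts}
\sum_{t\le\tau:\ i_t=i}\frac1{n_t^+(i)}\le m+1=O(\Lambda)\qquad\text{for every }i\in\I.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:optimism}}

\textbf{The good event.}
Fix $i\ne\circ$ and a power of two $n$, and let $\ell=\log(32Nn/\delta)$. Denote by $\hat c$, $\hP$ and $\hVar$ the estimates from the first $n$ entries of the list of $i$. Apply Lemma~\ref{lem:bernstein} to the costs and to the values of $J$ at the next states. Apply Lemma~\ref{lem:mult} to the costs and to the values of $(J-P_iJ)^2$. With probability at least $1-8e^{-\ell}$,
\begin{align*}
|\hat c-c_i|+|(\hP-P_i)J|&\le2\sqrt{\frac{(\hat c+\hVar(J))\ell}n}+\frac{6B\ell}n,\\
\hat c+\hVar(J)\le\hat c+\hP(J-P_iJ)^2&\le2\sigma_i+\frac{2B^2\ell}n .
\end{align*}
Let $\mathcal G$ be the event that this holds for all such $i$ and $n$. Its complement has probability at most $\sum_n\delta/(4n)=\delta/2$.

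For $0<\lambda\le\frac1{2B}$, the right-hand side of the first line is at most $\lambda(\hat c+\hVar(J))+\frac{\ell}{\lambda n}+\frac{3\ell}{\lambda n}$. This proves the first two claims when $n_t(i)\ge1$. When $n_t(i)=0$ they hold because $\hat c_{t,i}+\hVar_{t,i}(J)=0$ and $\xi_t(i)\le2B\le8B\ell_t(i)=b_t(i,J)$.

\textbf{Optimism.}
For $V\in[0,B]^{\bar S}$ and $\lambda\le\frac1{2B}$, the partial derivative of $\hP V-\lambda\hVar(V)$ with respect to $V(s)$ is $\hP(s)\bigl(1-2\lambda(V(s)-\hP V)\bigr)\ge0$. Hence $V\mapsto\hP_{t,i}V-b_t(i,V)$ is a maximum of nondecreasing functions on $[0,B]^{\bar S}$, and is itself nondecreasing.

We show by induction that on $\mathcal G$ we have $Q_t(i)\le c_i+P_iJ$ for all $i\ne\circ$. This is clear for $t=1$. Suppose that it holds at a step $t$ that is executed. Then $V_t\le B$, so \eqref{eq:J} gives $V_t\le J$, and
\[
\hat c_{t,i}+\hP_{t,i}V_t-b_t(i,V_t)\le\hat c_{t,i}+\hP_{t,i}J-b_t(i,J)\le c_i+P_iJ .
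\]
Thus it holds for $Q_{t+1}$. If the algorithm halts after step $t$, take $i=(s_t,\pi^\star(s_t))$ to get
\[
B<V_{t+1}(s_t)\le c_i+P_iJ\le c_i+P_i\Js=\Js(s_t)\le\Bs,
\]
where $\Js(g)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:decomposition}}

Let $M_t=C_t-c_{i_t}+J(s_{t+1})-P_{i_t}J$. These are martingale differences with $|M_t|\le2B$. A cost in $[0,1]$ has variance at most its mean, so $\E[M_t^2\mid\F_t]\le2\sigma_{i_t}$.

The quantity $C_t+J(s_{t+1})-J(s_t)$ equals $M_t+\Delta_{i_t}$ if $i_t\ne\circ$. If $i_t=\circ$, it equals $J(\sinit)$ and $M_t=0$. Summing over $t$,
\[
\sum_{t\le\tau}C_t-kJ(\sinit)=\sum_{t\le\tau}\Delta_{i_t}+\sum_{t\le\tau}M_t+J(s_1)-J(s_{\tau+1}).
\]
Now use $J(\sinit)\le\Js(\sinit)$ and $\Delta_{i_t}\le u_t(i_t)$, and apply Lemma~\ref{lem:freedman} with confidence $\delta/8$. \qed

\subsection{Proof of Lemma~\ref{lem:slack}}

\textbf{Two monotone subsolutions.}
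Let $f_t=V_t-J+B$. We check that $(f_t,u_t)$, with $u_t$ from \eqref{eq:slack}, is a monotone subsolution with range $2B$. This does not use $\mathcal G$.

Condition (i) is clear. At the reset pair, $u_t(\circ)$ is nonincreasing and $\hD_tf_t(\circ)=V_t(\sinit)-J(\sinit)\ge-u_t(\circ)$. For $i\ne\circ$, let
\[
y_t(i)=\hat c_{t,i}+\hP_{t,i}V_t-Q_t(i),\qquad\text{so that}\qquad u_t(i)=[-y_t(i)]_++\Delta_i+\xi_t(i).
\]
Suppose that $n_{t+1}(i)=n_t(i)$. Then the estimates at $i$ do not change, and neither does $\xi_t(i)$. Since $V_{t+1}\ge V_t$ and the bonus is nonnegative,
\[
-y_{t+1}(i)\le Q_{t+1}(i)-\hat c_{t,i}-\hP_{t,i}V_t\le\max\{-y_t(i),0\}.
\]
This gives (ii). For (iii), write
\begin{equation}\label{eq:identity}
\hD_tf_t(i)=y_t(i)+\bigl(Q_t(i)-V_t(s(i))\bigr)-\bigl(\hat c_{t,i}+\hD_tJ(i)\bigr).
\end{equation}
The first bracket is nonnegative, and the second is within $\xi_t(i)$ of $\Delta_i$.

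Next let $h_t=f_t^2/(4B)$. By \eqref{eq:square}, and since $f_t/(2B)$ takes values in $[0,1]$,
\begin{equation}\label{eq:h}
\hD_th_t(i)\ge-u_t(i)+\frac{\hVar_{t,i}(f_t)}{4B}.
\end{equation}
So $(h_t,u_t)$ is a monotone subsolution with range $B$. Apply Theorem~\ref{thm:chaining} to both subsolutions with confidence $\delta/8$, and use \eqref{eq:h} for the second. With probability at least $1-\delta/4$,
\begin{align}
U&\le2\sum_{t\le\tau}\bigl(u_t(i_t)+\hD_tf_t(i_t)\bigr)+O(BN\Lambda^5),\label{eq:U}\\
\sum_{t\le\tau}\hVar_{t,i_t}(f_t)&\le6BU+O(B^2N\Lambda^5).\label{eq:empvar}
\end{align}

\textbf{Summing the bonuses.}
Assume now that $\mathcal G$ holds. The terms of \eqref{eq:U} with $i_t=\circ$ vanish, because $V_t\le J$. For $i=i_t\ne\circ$, the first bracket in \eqref{eq:identity} is zero because the action is greedy. Also $Q_{t+1}(i)-Q_t(i)=[y_t(i)-b_t(i,V_t)]_+$. Therefore
\[
u_t(i)+\hD_tf_t(i)\le[y_t(i)]_++2\xi_t(i)\le Q_{t+1}(i)-Q_t(i)+b_t(i,V_t)+2b_t(i,J).
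\]
The entries of $Q$ are nondecreasing and at most $1+B$, so their increments sum to at most $2BN$.

Let $\lambda^*\in(0,\infty]$ be the unconstrained minimizer in \eqref{eq:bonus}. Taking $\lambda=\min\{\lambda^*,\frac1{2B}\}$ shows that
\[
b_t(i,V)\le4\sqrt{\frac{(\hat c_{t,i}+\hVar_{t,i}(V))\,\ell_t(i)}{n_t^+(i)}}+\frac{8B\ell_t(i)}{n_t^+(i)}.
\]
We have $\ell_t(i)=O(\Lambda)$ and $\hVar_{t,i}(V_t)\le2\hVar_{t,i}(J)+2\hVar_{t,i}(f_t)$. With Lemma~\ref{lem:optimism} this gives
\[
b_t(i,V_t)+2b_t(i,J)=O\Biggl(\sqrt{\frac{(\sigma_i+\hVar_{t,i}(f_t))\Lambda}{n_t^+(i)}}+\frac{B\Lambda}{n_t^+(i)}\Biggr).
\]
Sum over $t$ using the Cauchy--Schwarz inequality, \eqref{eq:counts} and \eqref{eq:empvar}. Then \eqref{eq:U} becomes
\[
U=O\Bigl(\Lambda\sqrt{N(\Sigma+BU+B^2N\Lambda^5)}+BN\Lambda^5\Bigr),
\]
and solving for $U$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

Let $\Gamma=\sum_{t\le\tau}c_{i_t}$. We have $\D J(i)=\Delta_i-c_i$ for $i\ne\circ$, and $\D J(\circ)=J(\sinit)$. In particular $\D J(i)\ge-c_i$ for all $i\in\I$. Lemma~\ref{lem:drift}, applied to the constant sequence $J$ with confidence $\delta/16$, gives
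\[
\Gamma=\sum_{t\le\tau}\Delta_{i_t}+kJ(\sinit)-\sum_{t\le\tau}\D J(i_t)\le U+\bar BK+\frac\Gamma{16}+O(B\Lambda).
\]
This is the first claim. By \eqref{eq:square}, $\D(J^2)(i)\ge-2\bar Bc_i+\Var_i(J)$. Lemma~\ref{lem:drift}, applied to $J^2$ with $\gamma_t=2\bar Bc_{i_t}$ and confidence $\delta/16$, gives
\[
\sum_{t\le\tau}\Var_{i_t}(J)\le2\bar B\Gamma+\sum_{t\le\tau}\D(J^2)(i_t)\le3\bar B\Gamma+O(B^2\Lambda).
\]
Hence $\Sigma\le(1+3\bar B)\Gamma+O(B^2\Lambda)$. The second claim follows from the first, since $B\ge1$. \qed

\section{Proofs for Section~\ref{sec:chaining}}\label{app:chaining}

\subsection{Proof of Lemma~\ref{lem:drift}}

Write $y_t=\D f_t(i_t)$ and $W=\sum_{t<\tau}\nrm{f_{t+1}-f_t}$. Fix a sign $\chi\in\{-1,1\}$ and let $h_t=34\rho+\chi f_t$, which takes values in $[33\rho,35\rho]$. The product $\prod_{t\le\tau}h_t(s_{t+1})/P_{i_t}h_t$ is a positive martingale stopped at a bounded time, so it has mean one. By Markov's inequality, with probability at least $1-\delta/2$,
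\[
\sum_{t\le\tau}\log\frac{h_t(s_{t+1})}{P_{i_t}h_t}\le\log\frac2\delta .
\]
The logarithm is $\frac1{33\rho}$-Lipschitz on the range of $h_t$, so
\[
\sum_{t\le\tau}\log\frac{h_t(s_t)}{h_t(s_{t+1})}
=\log\frac{h_1(s_1)}{h_\tau(s_{\tau+1})}+\sum_{t<\tau}\log\frac{h_{t+1}(s_{t+1})}{h_t(s_{t+1})}\le\frac{\rho+W}{33\rho}.
\]
Add the two inequalities, and note that $\log\frac{h_t(s_t)}{P_{i_t}h_t}=-\log\bigl(1+\frac{\chi y_t}{h_t(s_t)}\bigr)\ge-\frac{\chi y_t}{h_t(s_t)}$. Multiplying by $34\rho$ and using $|34\rho/h_t(s_t)-1|\le\frac1{33}$, we obtain
\[
-\chi\sum_{t\le\tau}y_t\le\frac1{33}\sum_{t\le\tau}|y_t|+\frac{34}{33}(\rho+W)+34\rho\log\frac2\delta .
\]
With probability at least $1-\delta$ this holds for both signs. Since $|y_t|\le y_t+2\gamma_t$,
\[
\frac{32}{33}\Bigl|\sum_{t\le\tau}y_t\Bigr|\le\frac2{33}\sum_{t\le\tau}\gamma_t+\frac{34}{33}(\rho+W)+34\rho\log\frac2\delta .
\]
The lemma follows because $\log(2/\delta)\ge1$. \qed

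\subsection{Proof of Lemma~\ref{lem:chain}}

\textbf{The construction.}
Write $\epsilon_j=2^{-j}$. Start with $w_0=0$ and $z^0=z^1=z$. For $j=1,\dots,m$, let $w_j$ minimize the largest violation
\[
\max_{i\in\I}\bigl[-\D w(i)-z^j(i)\bigr]_+
\qquad\text{over the box}\qquad
\mathcal B_j=\{w:\nrm{w-[f]_j}\le7\epsilon_j\}.
\]
The set of minimizers is nonempty and compact, and we take its lexicographically first element. Let $\kappa_j\ge0$ be the minimum value. With $d_j=w_j-w_{j-1}$, define
\[
q_j(i)=\frac{\Var_i(d_j)}{\epsilon_j},\qquad
z^{j+1}=z^j+\eta q_j,\qquad
\psi_j=\frac{w_j+w_{j-1}}2+\frac{d_j^2}{96\epsilon_j}.
\]
Then $z^0\le z^1\le\dots\le z^{m+1}=z+r$.

Part (a) follows by induction, because $[f]_j$ determines $[f]_l$ for $l\le j$. For (b), we have $\nrm{f-[f]_j}\le\epsilon_j$, and hence $\nrm{w_j-f}\le8\epsilon_j$. This also holds for $j=0$. Consequently $\nrm{d_j}\le8\epsilon_j+16\epsilon_j=24\epsilon_j$, and $\nrm{\psi_j-f}\le12\epsilon_j+24^2\epsilon_j/96=18\epsilon_j$.

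\textbf{The drift of $\psi_j$.}
Assume the hypothesis of (c). Set $w_{m+1}=f$ and $\kappa_0=\kappa_{m+1}=0$. Then
\begin{equation}\label{eq:w}
\D w_j\ge-z^j-\kappa_j\qquad\text{for }j=0,\dots,m+1,
\end{equation}
where the case $j=m+1$ is the hypothesis. Let $\kappa=\max_j\kappa_j$.

Fix $1\le j\le m$ and $i\in\I$, and put $a=d_j(s(i))/(48\epsilon_j)$, so that $|a|\le\frac12$. Applying \eqref{eq:square} to $d_j$ gives
\[
\D\psi_j(i)\ge\bigl(\tfrac12+a\bigr)\D w_j(i)+\bigl(\tfrac12-a\bigr)\D w_{j-1}(i)+\frac{q_j(i)}{96}.
\]
The two weights are nonnegative and sum to one. By \eqref{eq:w} and $z^{j-1}\le z^j$,
\begin{equation}\label{eq:psi}
\D\psi_j\ge-z^j-\kappa+\frac{q_j}{96}.
\end{equation}
This computation is a discrete version of the Caccioppoli inequality for subharmonic functions.

\textbf{All violations vanish.}
For $1\le j\le m$, consider $\tilde w=\frac67w_{j+1}+\frac17\psi_j$. We have
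\[
\nrm{\tilde w-f}\le\tfrac67\cdot4\epsilon_j+\tfrac17\cdot18\epsilon_j=6\epsilon_j,
\]
so $\tilde w\in\mathcal B_j$. By \eqref{eq:w}, \eqref{eq:psi} and $6\eta\le\frac1{96}$,
\[
\D\tilde w\ge-\frac67\bigl(z^j+\eta q_j+\kappa_{j+1}\bigr)-\frac17\Bigl(z^j+\kappa-\frac{q_j}{96}\Bigr)\ge-z^j-\frac67\kappa_{j+1}-\frac17\kappa .
\]
Since $w_j$ minimizes the violation over $\mathcal B_j$, it follows that $\kappa_j\le\frac67\kappa_{j+1}+\frac17\kappa$.

Suppose that $\kappa>0$, and let $j$ be the largest index with $\kappa_j=\kappa$. Then $1\le j\le m$, and the last inequality forces $\kappa_{j+1}\ge\kappa$. This contradicts the choice of $j$, so $\kappa=0$.

Finally, average \eqref{eq:psi} over $j=1,\dots,m$, using $z^j\le z+r$ and $\frac1{96m}=17\eta$. This gives $\D\Phi\ge-z-r+17r$, which is (c). \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}

\textbf{Choosing $z_t$ and $e_t$.}
For $y\ge0$, let $\langle y\rangle$ be the least element of $\Z$ that is at least $\min\{y,1\}$. This map is nondecreasing, and it satisfies $\langle2y\rangle\le2\langle y\rangle$ and $\langle y\rangle\le2y+1/T$.

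We maintain a number $x(i)$ for each pair. It starts at $1$ and is carried over from step to step. At each step $t\le\tau$ we run the following loop.
\begin{enumerate}[nosep]
\item Set $e(i)=x(i)/n_t^+(i)$ and $z(i)=\langle u_t(i)+e(i)\rangle$ for all $i$. Let $r$ be the vector that Lemma~\ref{lem:chain} assigns to $(f_t,z)$. We say that $(f_t,z)$ is \emph{examined}.
\item If $|(\hP_{t,i}-P_i)f_t|>r(i)+e(i)$ for some $i$, double $x(i)$ for the first such $i$ and return to 1. Otherwise set $z_t=z$ and $e_t=e$, and stop.
\end{enumerate}
Since $|(\hP_{t,i}-P_i)f_t|\le1$, a doubling requires $1\le x(i)<n_t^+(i)<2^m$. Hence each $x(i)$ is doubled at most $m$ times in total, and only when $n_t(i)\ge1$. In particular the loop ends. Its outputs are predictable and satisfy (a).

\textbf{The examined points lie on a short walk.}
For $1\le j\le m$, consider the grid
\[
G_j=\{0,2^{-j},2\cdot2^{-j},\dots,1\}^{\bar S}\times\Z^{\I}.
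\]
Two points are neighbors if they differ in one coordinate only, and take adjacent values there. A point has at most $4N$ neighbors. A \emph{$j$-walk} is a walk along neighbors that starts at the point $(\mathbf 0,\mathbf 1)$ and makes exactly
\[
p_j=N2^j+5Nm^2
\]
moves. There are at most $(4N)^{p_j}$ such walks, and
\begin{equation}\label{eq:lengths}
\sum_{j=1}^m2^{-j}p_j\le6Nm^2 .
\end{equation}

We claim that some $j$-walk $\omega_j$ visits, in order, the points $([f]_j,z)$ for all the examined $(f,z)$. Since $f_t$ is nondecreasing, the first component needs at most $|\bar S|2^j\le N2^j$ moves. For the second, Definition~\ref{def:sub}(ii) shows that $\log_2z(i)$ can increase in only two ways:
\begin{itemize}[nosep]
\item by at most $m$ when $n_t(i)$ changes, which happens at most $m$ times;
\item by at most $1$ when $x(i)$ is doubled, which also happens at most $m$ times.
\end{itemize}
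Its total increase is thus at most $m^2+m$. It stays in $[-m,0]$, so its total decrease is at most $m^2+2m$. Each coordinate $z(i)$ therefore needs at most $2m^2+3m\le5m^2$ moves. Extending the walk arbitrarily to $p_j$ moves proves the claim.

\textbf{Proof of (b).}
Let $\psi_{j,t}$ be the function $\psi_j$ assigned to $(f_t,z_t)$. By the claim and Lemma~\ref{lem:chain}(a), $\psi_{j,t+1}\ne\psi_{j,t}$ for at most $p_j$ values of $t$. For those values, Lemma~\ref{lem:chain}(b) gives $\nrm{\psi_{j,t+1}-\psi_{j,t}}\le36\cdot2^{-j}+\nrm{f_{t+1}-f_t}$. Since $\sum_{t<\tau}\nrm{f_{t+1}-f_t}\le N$, \eqref{eq:lengths} yields
\[
\sum_{t<\tau}\nrm{\Phi_{t+1}-\Phi_t}\le N+\frac{36}m\sum_{j=1}^m2^{-j}p_j\le N+216Nm .
\]

\textbf{Concentration for all walks.}
Let $s'_{i,1},s'_{i,2},\dots$ be the next states in the sample list of $i$, and let $\theta_j=\eta2^j$. By Lemma~\ref{lem:chain}(a), each point $\nu\in G_j$ determines a function $d_j^\nu$, which does not depend on the samples. Define
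\[
X_{i,j}(\nu)=\max_{0\le n\le T}\biggl\{\theta_j\Bigl|\sum_{l=1}^n\bigl(d_j^\nu(s'_{i,l})-P_id_j^\nu\bigr)\Bigr|-n\theta_j^2\,\Var_i(d_j^\nu)\biggr\}\ge0 .
\]
We have $\theta_j|d_j^\nu-P_id_j^\nu|\le48\eta\le1$. Lemma~\ref{lem:freedman}, applied with both signs, gives $\Pr[X_{i,j}(\nu)>y]\le2e^{-y}$.

For a fixed $j$-walk $\omega$, let $X_{i,j}(\omega)$ be the maximum of $X_{i,j}(\nu)$ over its at most $2p_j$ points. Then $\Pr[X_{i,j}(\omega)>y]\le4p_je^{-y}$, and so
\[
\E\,e^{X_{i,j}(\omega)/2}\le\int_0^\infty\min\{1,4p_j/y^2\}\,dy=4\sqrt{p_j}.
\]
The variables $X_{i,j}(\omega)$, $i\in\I$, are independent because they are functions of different lists. By Markov's inequality,
\[
\Pr\Bigl[\sum_{i\in\I}X_{i,j}(\omega)>N\log(16p_j)+2y\Bigr]\le e^{-y}.
\]
Take $y=p_j\log(4N)+\log(3m/\delta)$, and a union bound over $j$ and over all $j$-walks. Note that $N\le p_j$ and $\log p_j=O(\Lambda)$. With probability at least $1-\delta/3$,
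\begin{equation}\label{eq:walks}
\sum_{i\in\I}X_{i,j}(\omega)=O(p_j\Lambda)\qquad\text{for every }j\text{ and every $j$-walk }\omega .
\end{equation}
In particular this holds for the random walks $\omega_j$.

\textbf{Proof of (c).}
Suppose that $x(i)$ is doubled while $(f_t,z)$ is examined, and let $n=n_t(i)\ge1$. Use the chain assigned to $(f_t,z)$ to write $f_t=\sum_{j=1}^md_j+(f_t-w_m)$. The point $([f_t]_j,z)$ lies on $\omega_j$, so
\[
|(\hP_{t,i}-P_i)d_j|\le\theta_j\Var_i(d_j)+\frac{X_{i,j}(\omega_j)}{n\theta_j}.
\]
Also $|(\hP_{t,i}-P_i)(f_t-w_m)|\le16\cdot2^{-m}\le16/n$. Adding these bounds,
\[
|(\hP_{t,i}-P_i)f_t|\le r(i)+\frac{Y_i}n,\qquad\text{where}\quad Y_i=16+\frac1\eta\sum_{j=1}^m2^{-j}X_{i,j}(\omega_j).
\]
A doubling can therefore occur only when $x(i)<Y_i$. Hence $x(i)\le2Y_i$ at all times. By \eqref{eq:walks} and \eqref{eq:lengths},
\[
\sum_{i\in\I}Y_i=16N+O(Nm^2\Lambda/\eta)=O(N\Lambda^4).
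\]
Finally, \eqref{eq:counts} gives $\sum_{t\le\tau}e_t(i_t)\le2(m+1)\sum_iY_i=O(N\Lambda^5)$. \qed

\section{Extending the analysis to unknown \texorpdfstring{$\Bs$}{B*} and general costs}\label{app:extension}

\subsection{Proof of Theorem~\ref{thm:positive}}

Apply Theorem~\ref{thm:run} to each run, conditionally on the history at its start and with the number of resets that remain. The failure probabilities sum to at most $\sum_{B=1,2,4,\dots}\delta/(2B)=\delta$. Outside these failures, every run is finite and no run with $B\ge\Bs$ halts. So all $K$ episodes are completed, and every scale used satisfies $B\le\max\{1,2\Bs\}$. In particular the logarithmic factor of each run is $O(L)$, and the scales sum to $O(\Bs+1)$.

The numbers of resets in the runs add up to $K$, so $R_K$ is the sum over the runs of the left-hand side of Theorem~\ref{thm:run}(iii). If $\Bs\le1$, there is a single run and $\bar B=\Bs$. If $\Bs>1$, the terms $\sqrt{\bar B^2+\bar B}\le\sqrt2B$ sum to $O(\Bs)$. In both cases we obtain the regret bound. The bound on the number of steps follows by summing Theorem~\ref{thm:run}(i). \qed

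\subsection{Proof of Theorem~\ref{thm:main}}

The proof of Theorem~\ref{thm:positive} never uses the optimality of $\pi^\star$. It bounds the regret against any proper policy in terms of a bound on that policy's cost-to-go.

Let $\epsilon\in(0,1]$, and replace the cost $C$ of every step other than a reset by $\max\{C,\epsilon\}$. The new mean costs lie between $\epsilon$ and $c(s,a)+\epsilon$. The cost-to-go of $\pi^\star$ therefore grows by at most $\beta=\epsilon\Ts$, while the true costs paid by the agent are at most the modified ones. Apply Theorem~\ref{thm:positive} to the modified instance, with comparator $\pi^\star$ and bound $\Bs+\beta$. Writing $L=\log\frac{K(\Bs+\beta+1)|S||A|}{\epsilon\delta}$, we have with probability at least $1-\delta$
\[
R_K\le\beta K+O\Bigl(\sqrt{\bigl((\Bs+\beta)^2+\Bs+\beta\bigr)NK}\,L+(\Bs+\beta+1)NL^5\Bigr).
\]
By the AM--GM inequality, $\sqrt{(\beta^2+\beta)NK}\,L\le\beta K+(\beta+1)NL^2$. Hence
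\[
R_K=O\Bigl(\sqrt{(\Bs^2+\Bs)NK}\,L+(\Bs+1)NL^5+\epsilon\Ts(K+NL^5)\Bigr),
\]
which is the statement of Remark~\ref{rem:noT}.

Now take $\epsilon=1/(K\Ts)$. The last term is then $O(NL^5)$. Since $\Js\le\Ts$, we may assume that $\Bs\le\Ts$, and so $L=O(\log(K\Ts|S||A|/\delta))$. \qed

\begin{remark}[Expected regret]\label{rem:expectation}
The bound of Theorem~\ref{thm:main} can also be attained in expectation. Let $T_0$ be the bound on the number of steps that Theorem~\ref{thm:positive} gives for the modified instance, computed with $\Ts+1$ as the bound on the cost-to-go. Restart the algorithm from scratch every $T_0$ steps. Our analysis allows any starting state, so each attempt completes the remaining episodes with probability at least $1-\delta$. Each attempt costs at most $T_0$. The expected regret thus exceeds the bound of the theorem by at most $\delta(T_0+T_0/(1-\delta))\le3\delta T_0$. Since $T_0$ is polynomial in $K\Ts N$ and polylogarithmic in $1/\delta$, this is $O(1)$ when $1/\delta$ is a suitable polynomial in $K\Ts N$.
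\end{remark}

\section{Lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S=\{0,1,\dots,n\}$ with $n=|S|-1$, let $\sinit=1$, and identify $n+1$ with $g$. Each state $s\ge1$ has a correct action $a_s$, drawn uniformly and independently. The correct action costs $0$ and leads to $s+1$. Every other action costs $1$ and leads to state $0$. In state $0$ every action costs $\Bs/(\Bs+1)$, leads to state $1$ with probability $1/(\Bs+1)$, and otherwise stays in state $0$.

We have $\Js(s)=0$ for $s\ge1$, $\Js(0)=\Bs$ and $T^{\pi^\star}\le\Bs+|S|$. The regret equals the total cost. A wrong action, together with the stay in state $0$ that follows it, costs $\Bs+1$ in conditional expectation.

We may assume that the learner completes the first episode almost surely on each of these instances, since otherwise its expected regret on one of them is infinite. It must then find every $a_s$. Fix $s\ge1$, and condition on the other correct actions and on all the randomness of the learner and of state $0$. Until $a_s$ is played in $s$, the order in which the learner tries new actions in $s$ does not depend on $a_s$. The position of $a_s$ in this order is thus uniform, and the learner plays at least $(|A|-1)/2$ wrong actions in $s$ in expectation. Averaged over the instances,
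\[
\E[R_K]\ge(\Bs+1)(|S|-1)\frac{|A|-1}2\ge\frac18(\Bs+1)|S||A|.\qedhere
\]
\end{proof}

We now justify the minimax statement at the end of Section~2. Two lower bounds on the expected regret of any learner are known.
\begin{itemize}[nosep]
\item For $\Bs\ge2$, $|S|\ge2$, $|A|\ge16$ and $K\ge|S||A|$, \citet{rosenberg2020} give unit-cost instances with expected regret $\Omega(\Bs\sqrt{|S||A|K})$.
\item For $\Bs\le\frac12$, $|S|,|A|\ge2$ and $K\ge\Bs|S||A|$, \citet[Theorem 2.3]{cohen2021} give instances with one-step episodes and expected regret $\Omega(\sqrt{\Bs|S||A|K})$.
\end{itemize}
Both constructions draw the initial state at random, which can be simulated with one additional state of zero cost. The resulting hitting times are at most $\Bs+2$. For $\frac12<\Bs<2$, use the second construction with $\Bs=\frac12$.

This gives $\Omega(\sqrt{(\Bs^2+\Bs)|S||A|K})$ whenever $|S|\ge3$, $|A|\ge16$ and $K\ge|S||A|$. For $K<|S||A|$ that quantity is at most $(\Bs+1)|S||A|$, and Theorem~\ref{thm:lower} applies for every $K$. The matching upper bound is Theorem~\ref{thm:main} together with Remark~\ref{rem:expectation}.

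\section{General useful results}

\begin{lemma}[Empirical Bernstein inequality; \citealp{audibert2009}, Theorem 1]\label{lem:bernstein}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[0,b]$, with empirical mean $\bar Y$ and empirical variance $\hat v=\frac1n\sum_l(Y_l-\bar Y)^2$. For any $\ell>0$, with probability at least $1-3e^{-\ell}$,
\[
|\bar Y-\E Y_1|\le\sqrt{\frac{2\hat v\ell}n}+\frac{3b\ell}n .
\]
\end{lemma}

\begin{lemma}\label{lem:mult}
In the same setting, $\bar Y\le2\,\E Y_1+b\ell/n$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{proof}
Since $e^y\le1+2y$ on $[0,1]$, we have $\E e^{n\bar Y/b}\le e^{2n\E Y_1/b}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Freedman-type inequality]\label{lem:freedman}
Let $M_1,M_2,\dots$ be martingale differences with conditional variances $v_1,v_2,\dots$, and let $\theta>0$ be a constant with $\theta|M_t|\le1$ for all $t$. For any $y>0$, with probability at least $1-e^{-y}$,
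\[
\sum_{t\le n}M_t\le\theta\sum_{t\le n}v_t+\frac y\theta\qquad\text{for all }n\text{ simultaneously}.
\]
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\theta\sum_{t\le n}M_t-\theta^2\sum_{t\le n}v_t)$ is a nonnegative supermartingale that starts at $1$. Apply Ville's maximal inequality.
\end{proof}

\end{document}
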